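\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\glt}{\sim_{\mathrm{GLT}}}
\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Singular Value Distribution of Jacobi Weighted Histopolation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_N$ be the histopolation matrix for the Jacobi weight with parameters $\alpha,\beta>-1$, written in the Jacobi basis with parameters $(\alpha+1,\beta+1)$, on the mesh $x_j=g(j/N)$. Guessab, Nudo and Serra-Capizzano found the GLT symbol of $\{H_NH_N^\top\}_N$, and hence the singular value distribution of $\{H_N\}_N$, when $g$ is a $C^3$ map of $[0,1]$ onto $[-1,1]$ with $g'>0$ on $(0,1)$. We give a shorter proof of both statements. It uses no pointwise asymptotics of Jacobi polynomials and no estimates of oscillatory sums. After a cutoff, the Gram matrix is close in norm to a weighted compression of a function of the Jacobi differential operator. Applying this operator to a discrete Fourier mode produces the symbol, and Parseval's identity gives the GLT property. The $C^3$ assumption can be weakened: it is enough that $g$ be continuous on $[0,1]$ and $C^1$ on $(0,1)$.
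\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Histopolation recovers a polynomial from its averages over the cells of a mesh. Once a weight and a polynomial basis are fixed, this is a square linear system, and the singular values of its matrix measure how sensitive the coefficients are to the data. For Jacobi weights, these matrices were analyzed by Guessab, Nudo and Serra-Capizzano in~\cite{GNS1} with the theory of generalized locally Toeplitz (GLT) sequences~\cite{Tilli,Serra,GS}; related weighted problems are treated in~\cite{GN,GNS2}. Under restrictions on the mesh and on the parameters, it was shown in~\cite{GNS1} that suitably scaled matrices are zero-distributed, and the symbol of the unscaled matrices $H_N$ was left as an open problem.

The same authors found this symbol in~\cite[Theorem~2.1]{GNS}, and theirs is the only proof known to us. It works entry by entry. Darboux's asymptotic formula for Jacobi polynomials is first integrated over each cell. The entries of the Gram matrix $H_NH_N^\top$ then become oscillatory sums. These are evaluated as Riemann sums near the diagonal, and summation by parts gives their decay away from it. Finally, the limiting diagonals are matched with the Fourier coefficients of the symbol.

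The present note gives a proof in which the entries of the Gram matrix are never estimated. It rests on three facts:
\begin{itemize}
\item[-] a function of the Jacobi differential operator acts asymptotically on a plane wave as a multiplication;
\item[-] a discrete Fourier mode, viewed as a step function, is an explicit sum of plane waves;
\item[-] by Parseval's identity, the GLT symbol of a bounded sequence can be read off from its action on discrete Fourier modes.
\end{itemize}
About Jacobi polynomials we need only their orthogonality and completeness, their differential equation and their norms.

The ingredients have precedents. Borodin and Olshanski~\cite{BO} proposed replacing the asymptotics of orthogonal polynomials by the strong convergence of operators. Bornemann~\cite{Bornemann} developed this idea for Sturm--Liouville operators, including the Jacobi operator; see also~\cite[Section~3.3]{Tao}. Lemma~\ref{lem:wave} is a variant of their method, proved by the usual argument for strong resolvent convergence~\cite[Section~VIII.7]{RS}. Lemma~\ref{lem:criterion} uses the discrete Kohn--Nirenberg symbol of a matrix and the variable coefficient matrices of Kac, Murdock and Szeg\H{o}~\cite{KMS}, and is close in spirit to the isometries of~\cite{Barbarino,KRS}. With~\cite{GNS} we share two standard devices: the low-rank removal of extreme rows and columns, and approximation by band matrices in the Frobenius norm. What we add is the combination of these ideas, which removes the asymptotic computations. No result of~\cite{GNS1,GNS} is used.

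Section~\ref{sec:setting} states the theorem and the GLT facts we rely on. Section~\ref{sec:waves} treats plane waves, and Section~\ref{sec:gram} completes the proof. Section~\ref{sec:further} extends the result to $C^1$ meshes, and Section~\ref{sec:conclusions} contains closing comments.

\section{Jacobi weighted histopolation matrices and the main result}\label{sec:setting}

Fix $\alpha,\beta>-1$, and write
\[
\omega(x)=(1-x)^\alpha(1+x)^\beta,\qquad P_n=P_n^{(\alpha+1,\beta+1)}.
\]
The mesh is generated by a function $g$ with
\begin{equation}\label{eq:g}
g\in C([0,1])\cap C^2((0,1)),\qquad g(0)=-1,\qquad g(1)=1,\qquad g'>0\ \text{ on }(0,1).
\end{equation}
This includes all the $C^3([0,1])$ maps considered in~\cite{GNS}. With $x_j=g(j/N)$ and $h_j=x_j-x_{j-1}$, the matrix $H_N\in\RR^{N\times N}$ has entries
\begin{equation}\label{eq:H}
[H_N]_{j,n+1}=\frac1{h_j}\int_{x_{j-1}}^{x_j}P_n(x)\,\omega(x)\dd x,
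\qquad 1\le j\le N,\quad 0\le n\le N-1.
\end{equation}
Put $\chi(t)=(\sin t)/t$, with $\chi(0)=1$. For $y\in(0,1)$ and $\theta\in[-\pi,\pi]$, let
\begin{equation}\label{eq:kappa}
q(y)=\frac{g'(y)}{\sqrt{1-g(y)^2}},\qquad
\kappa_{\alpha,\beta,g}(y,\theta)
=\frac{2^{\alpha+\beta+2}\,\omega(g(y))}{(1-g(y)^2)^{3/2}}
\sum_{\substack{\xi\in\theta+2\pi\ZZ\\ 0<|\xi|<q(y)}}\frac{\chi(\xi/2)^2}{|\xi|}.
\end{equation}
This is the symbol of~\cite{GNS}. Indeed, for $\vartheta=\arccos g(y)$ we have $1-g(y)=2\sin^2(\vartheta/2)$ and $1+g(y)=2\cos^2(\vartheta/2)$, so the factor before the sum equals
\[
2^{2\alpha+2\beta-1}\bigl(\sin(\vartheta/2)\bigr)^{2\alpha-3}\bigl(\cos(\vartheta/2)\bigr)^{2\beta-3}.
\]

We give $\Omega=[0,1]\times[-\pi,\pi]$ the probability measure $\mathrm{d}\mu=\mathrm{d}y\dd\theta/(2\pi)$. For $N\times N$ matrices $A_N$, the relation $\{A_N\}_N\sim_\sigma\kappa$ stands for
\[
\lim_{N\to\infty}\frac1N\sum_{j=1}^NF(\sigma_j(A_N))=\int_\Omega F(|\kappa|)\dd\mu
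\qquad\text{for all }F\in C_c(\RR).
\]
We use the following basic facts of GLT theory; see~\cite[Chapters~5 and~8]{GS}, or ACS1, GLT1, GLT3, GLT4 and GLT7 in~\cite[Section~2]{Garoni}.
\begin{itemize}
\item[(G1)] If $\{A_N\}_N\glt\kappa$, then $\{A_N\}_N\sim_\sigma\kappa$.
\item[(G2)] Let $\phi_{-m},\dots,\phi_m\in C([0,1])$. The band matrices whose $(j,k)$ entry is $\phi_{j-k}(j/N)$ for $|j-k|\le m$, and zero otherwise, form a GLT sequence with symbol $\sum_{|r|\le m}\phi_r(y)e^{\ii r\theta}$.
\item[(G3)] If $\{B_{N,m}\}_N\glt\kappa_m$, if $\kappa_m\to\kappa$ in measure, and if $\{B_{N,m}\}_N$ is an approximating class of sequences (a.c.s.) for $\{A_N\}_N$, then $\{A_N\}_N\glt\kappa$.
\end{itemize}
The a.c.s.\ condition asks for numbers $\delta_m\to0$ such that, for each $m$ and all large $N$, the difference $A_N-B_{N,m}$ is the sum of a matrix of rank at most $\delta_mN$ and a matrix of spectral norm at most $\delta_m$. It holds, in particular, when $\lim_m\limsup_NN^{-1/2}\|A_N-B_{N,m}\|_F=0$.

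\begin{theorem}\label{thm:main}
For all $\alpha,\beta>-1$ and every $g$ satisfying~\eqref{eq:g},
\[
\{H_NH_N^\top\}_N\glt\kappa_{\alpha,\beta,g}
\qquad\text{and}\qquad
\{H_N\}_N\sim_\sigma\sqrt{\kappa_{\alpha,\beta,g}}.
\]
\end{theorem}

The proof, given at the end of Section~\ref{sec:gram}, accounts for each part of~\eqref{eq:kappa}. The frequencies $\xi\in\theta+2\pi\ZZ$ are those which the grid cannot distinguish from $\theta$, and $\chi(\xi/2)^2$ comes from cell averaging. Near the point $y$, the frequency $\xi$ corresponds to the polynomial degree $N|\xi|/q(y)$. Thus $|\xi|<q(y)$ says that the degree is below $N$, and the factor $1/|\xi|$ comes from the squared norms of the polynomials.

\section{Asymptotic action on plane waves}\label{sec:waves}

Let $w(x)=(1-x^2)\omega(x)$. The polynomials $P_n$ form a complete orthogonal system in $L^2(w)=L^2((-1,1),w\dd x)$. They satisfy $JP_n=\lambda_nP_n$, where $\lambda_n=n(n+\alpha+\beta+3)$ and
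\[
Ju=-\frac1w\bigl((1-x^2)wu'\bigr)'=-(1-x^2)u''+\bigl(\alpha-\beta+(\alpha+\beta+4)x\bigr)u'.
\]
Their squared norms are
\[
\nu_n=\frac{2^{\alpha+\beta+3}}{2n+\alpha+\beta+3}\,
\frac{\Gamma(n+\alpha+2)\,\Gamma(n+\beta+2)}{n!\,\Gamma(n+\alpha+\beta+3)};
\]
see~\cite[Theorems~3.1.5 and~4.2.1, and (4.3.3)]{Szego}. In particular,
\begin{equation}\label{eq:c}
\lim_{n\to\infty}\nu_n\sqrt{\lambda_n}=c,\qquad c=2^{\alpha+\beta+2}.
\end{equation}

The substitution $x=g(y)$ gives a unitary map and an orthonormal basis of $L^2(0,1)$,
\[
W:L^2(w)\to L^2(0,1),\qquad Wu=\sqrt{w(g)g'}\;(u\circ g),\qquad \psi_n=\nu_n^{-1/2}WP_n.
\]
Let $C_0$ be the algebra of real continuous functions on $[0,\infty)$ that tend to zero at infinity. For $f\in C_0$, define an operator $M_N(f)$ on $L^2(0,1)$ by
\[
M_N(f)\psi_n=f\bigl(\sqrt{\lambda_n}/N\bigr)\psi_n,\qquad n\ge0.
\]
The map $f\mapsto M_N(f)$ is linear and multiplicative, and $\|M_N(f)\|\le\|f\|_\infty$.

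For $\xi\in\RR$ we write $e_\xi(y)=e^{-\ii N\xi y}$, leaving the dependence on $N$ implicit. In identities between functions on $(0,1)$, the term $o(1)$ denotes a function whose $L^2$ norm tends to zero as $N\to\infty$.

\begin{lemma}\label{lem:wave}
For all $\xi\in\RR$, $f\in C_0$ and $v\in L^2(0,1)$,
\begin{equation}\label{eq:wave}
M_N(f)(ve_\xi)=f(|\xi|/q)\,ve_\xi+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\xi$. We start with $f_0(t)=1/(1+t^2)$. Let $\gamma=g^{-1}$, take $u\in C_c^2(-1,1)$, and put $u_N=u\,e^{-\ii N\xi\gamma}$, so that $Wu_N=(Wu)e_\xi$. Then $u_N'=O(N)$ and
\begin{equation}\label{eq:second}
u_N''=-N^2\xi^2(\gamma')^2u_N+\bigl(u''-\ii N\xi(2\gamma'u'+\gamma''u)\bigr)e^{-\ii N\xi\gamma},
\end{equation}
where the last term is $O(N)$; both bounds are uniform in $x$. Since $(1-x^2)\gamma'(x)^2=q(y)^{-2}$ at $x=g(y)$, it follows that
\begin{equation}\label{eq:quasi}
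W\bigl(u_N+N^{-2}Ju_N\bigr)=ve_\xi+o(1),\qquad\text{where }v=(1+\xi^2/q^2)\,Wu.
\end{equation}
As $u_N$ has compact support, integration by parts gives $\langle Ju_N,P_n\rangle_{L^2(w)}=\lambda_n\langle u_N,P_n\rangle_{L^2(w)}$ for every $n$. Hence $M_N(f_0)$ maps the left side of~\eqref{eq:quasi} to $Wu_N$, and
\[
M_N(f_0)(ve_\xi)=Wu_N+o(1)=f_0(|\xi|/q)\,ve_\xi+o(1).
\]
The functions $v$ in~\eqref{eq:quasi} are dense in $L^2(0,1)$, because they are the products of a fixed positive continuous function with $u\circ g$, where $u\in C_c^2(-1,1)$ is arbitrary. Since $\|M_N(f_0)\|\le1$ and $0<f_0\le1$, relation~\eqref{eq:wave} holds for $f_0$ and all $v\in L^2(0,1)$.

Now consider the set of $f\in C_0$ for which~\eqref{eq:wave} holds for all $v$. It is a linear space, and it is closed because $\|M_N(f)\|\le\|f\|_\infty$. It is also closed under products: apply~\eqref{eq:wave} first to $f_2$ and $v$, and then to $f_1$ and $f_2(|\xi|/q)v$. It contains $f_0$, which separates points and has no zeros. By the Stone--Weierstrass theorem it is all of $C_0$.
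\end{proof}

\section{The Gram sequence}\label{sec:gram}

Let $I_j=[(j-1)/N,j/N)$, and let $S_N\subset L^2(0,1)$ be the space of functions that are constant on each $I_j$. We identify such a function with the vector of its $N$ values. Matrices then act on $S_N$, and their operator norm is the spectral norm. The orthogonal projection $\Pi_N$ onto $S_N$ replaces a function by its mean on each $I_j$. The discrete Fourier mode $E_\theta\in S_N$ is the function with value $e^{-\ii j\theta}$ on $I_j$.

\begin{lemma}\label{lem:criterion}
Let $\sup_N\|A_N\|<\infty$, and let $\kappa$ be bounded and measurable on $\Omega$. If
\[
A_NE_\theta=\kappa(\cdot,\theta)E_\theta+o(1)\qquad\text{for each }\theta\in[-\pi,\pi],
\]
then $\{A_N\}_N\glt\kappa$.
\end{lemma}

\begin{proof}
To an $N\times N$ matrix $A$ we associate the function
\[
p[A](y,\theta)=\frac{(AE_\theta)(y)}{E_\theta(y)}=\sum_{k=1}^N[A]_{j,k}\,e^{\ii(j-k)\theta},\qquad y\in I_j.
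\]
Parseval's identity gives $\|p[A]\|_{L^2(\mu)}=N^{-1/2}\|A\|_F$. By the hypotheses and dominated convergence in $\theta$, we have $p[A_N]\to\kappa$ in $L^2(\mu)$.

Choose $\kappa_m(y,\theta)=\sum_{|r|\le m}\phi_{r,m}(y)e^{\ii r\theta}$, with continuous coefficients, such that $\kappa_m\to\kappa$ in $L^2(\mu)$. Let $B_{N,m}$ be the corresponding band matrices in (G2). On $I_j$ with $m<j\le N-m$, the function $p[B_{N,m}]$ equals $\kappa_m(j/N,\theta)$. On the other $2m$ cells it is bounded independently of $N$. So $p[B_{N,m}]\to\kappa_m$ in $L^2(\mu)$ as $N\to\infty$, and
\[
\lim_{N\to\infty}N^{-1/2}\|A_N-B_{N,m}\|_F=\|\kappa-\kappa_m\|_{L^2(\mu)}.
\]
The right side tends to zero with $m$, and (G3) applies.
\end{proof}

Below, a bounded function also denotes the operator of multiplication by it.

\begin{proposition}\label{prop:compression}
Let $b\in C_c(0,1)$ and $f\in C_0$, and let $A_N$ be the restriction of $\Pi_N\,b\,M_N(f)\,b$ to $S_N$. Then
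\begin{equation}\label{eq:compression}
\{A_N\}_N\glt\kappa(y,\theta)=b(y)^2\sum_{\xi\in\theta+2\pi\ZZ}\chi(\xi/2)^2\,f\bigl(|\xi|/q(y)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\theta$, and let $\xi$ range over $\theta+2\pi\ZZ$. The mean of $e_\xi$ on $I_j$ is $\int_0^1e^{-\ii\xi(j-s)}\dd s$, so
\[
\Pi_Ne_\xi=d_\xi E_\theta,\qquad d_\xi=\int_0^1e^{\ii\xi s}\dd s=e^{\ii\xi/2}\chi(\xi/2).
\]
The $e_\xi$ are orthonormal. Their closed span contains $E_\theta$, because $E_\theta/e_\theta$ has period $1/N$. Since $\langle E_\theta,e_\xi\rangle=\langle E_\theta,\Pi_Ne_\xi\rangle=\overline{d_\xi}$, we obtain
\begin{equation}\label{eq:alias}
E_\theta=\sum_\xi\overline{d_\xi}\,e_\xi,\qquad \sum_\xi|d_\xi|^2=1.
\end{equation}
In particular, both $|\kappa|$ and $\|\Pi_N\,b\,M_N(f)\,b\|$ are at most $C=\|b\|_\infty^2\|f\|_\infty$.

For each $\xi$, the function $v_\xi=b^2f(|\xi|/q)$ is uniformly continuous, so its oscillation on the cells tends to zero uniformly. Together with Lemma~\ref{lem:wave}, this gives
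\[
\Pi_N\,b\,M_N(f)(be_\xi)=\Pi_N(v_\xi e_\xi)+o(1)=v_\xi\,\Pi_Ne_\xi+o(1)=d_\xi v_\xi E_\theta+o(1).
\]
Multiply by $\overline{d_\xi}$ and sum over $|\xi|\le K$. Since $\kappa(\cdot,\theta)=\sum_\xi|d_\xi|^2v_\xi$, we get from~\eqref{eq:alias}
\[
\limsup_{N\to\infty}\|A_NE_\theta-\kappa(\cdot,\theta)E_\theta\|_{L^2(0,1)}
\le C\Bigl(\sum_{|\xi|>K}|d_\xi|^2\Bigr)^{1/2}+C\sum_{|\xi|>K}|d_\xi|^2.
\]
Letting $K\to\infty$ verifies the hypothesis of Lemma~\ref{lem:criterion}.
\end{proof}

It remains to cut off $H_N$ so that its Gram matrix takes this form.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $a=\omega(g)/\sqrt{w(g)g'}$, and let $\rho_N=g'/(Nh_j)$ on $I_j$. By the mean value theorem, $\rho_N\to1$ uniformly on compact subsets of $(0,1)$. The substitution $x=g(y)$ in~\eqref{eq:H} gives the exact formula
\begin{equation}\label{eq:exact}
[H_N]_{j,n+1}=\sqrt{\nu_n}\;N\int_{I_j}\rho_N\,a\,\psi_n\dd y.
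\end{equation}

Fix $\varepsilon\in(0,1/2)$. Choose a continuous $\tau:[0,\infty)\to[0,1]$ that equals $1$ on $[\varepsilon,1-\varepsilon]$ and has compact support in $(0,1)$. Set
\[
b=\tau a,\qquad b_N=\rho_Nb,\qquad f(t)=c\,\tau(t)/t,\qquad t_n=\sqrt{\lambda_n}/N,
\]
with $f(0)=0$. Let $\widetilde H_N$ be the matrix with columns
\[
z_n=\sqrt{\nu_n\tau(t_n)}\;\Pi_N(b_N\psi_n),\qquad 0\le n\le N-1.
\]
By~\eqref{eq:exact}, the $(j,n+1)$ entries of $\widetilde H_N$ and $H_N$ agree if $I_j\subset[\varepsilon,1-\varepsilon]$ and $t_n\in[\varepsilon,1-\varepsilon]$. Since $n\le Nt_n\le n+(\alpha+\beta+3)/2$, this excludes at most $2\varepsilon N+O(1)$ rows and $2\varepsilon N+O(1)$ columns. Hence, for large $N$,
\begin{equation}\label{eq:rank}
\operatorname{rank}\bigl(H_NH_N^\top-\widetilde H_N\widetilde H_N^\top\bigr)
\le2\operatorname{rank}\bigl(H_N-\widetilde H_N\bigr)\le9\varepsilon N.
\end{equation}

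The matrix $z_nz_n^\top$ acts on $S_N$ by $u\mapsto N\langle u,z_n\rangle z_n$, and $\tau(t_n)=0$ for $n\ge N$. Summing over $n$, we find that on $S_N$
\[
\widetilde H_N\widetilde H_N^\top=\Pi_N\,b_N\,\Lambda_N\,b_N,
\qquad\text{where}\quad
\Lambda_N\psi_n=N\nu_n\tau(t_n)\,\psi_n=\frac{\nu_n\sqrt{\lambda_n}}{c}\,f(t_n)\,\psi_n.
\]
As $f$ vanishes near $0$, the indices $n$ with $f(t_n)\ne0$ tend to infinity with $N$. So~\eqref{eq:c} gives $\|\Lambda_N-M_N(f)\|\to0$. Also $b_N\to b$ uniformly. If $A_N^{(\varepsilon)}$ denotes the matrix of Proposition~\ref{prop:compression} for these $b$ and $f$, then
\begin{equation}\label{eq:norm}
\bigl\|\widetilde H_N\widetilde H_N^\top-A_N^{(\varepsilon)}\bigr\|\to0\qquad\text{as }N\to\infty.
\end{equation}

By~\eqref{eq:compression}, the sequence $\{A_N^{(\varepsilon)}\}_N$ has the GLT symbol
\[
\kappa^{(\varepsilon)}(y,\theta)=c\,a(y)^2q(y)\,\tau(y)^2
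\sum_{\substack{\xi\in\theta+2\pi\ZZ\\ 0<|\xi|<q(y)}}\frac{\chi(\xi/2)^2}{|\xi|}\,\tau\bigl(|\xi|/q(y)\bigr),
\]
and $a^2q=\omega(g)(1-g^2)^{-3/2}$. For fixed $y\in(0,1)$ and $\theta$, the sum is finite, and all the factors $\tau$ equal $1$ once $\varepsilon$ is small. Thus $\kappa^{(\varepsilon)}\to\kappa_{\alpha,\beta,g}$ pointwise, and hence in measure, as $\varepsilon\to0$. By~\eqref{eq:rank} and~\eqref{eq:norm}, the sequences $\{A_N^{(1/m)}\}_N$, $m\ge3$, form an a.c.s.\ for $\{H_NH_N^\top\}_N$. The first assertion now follows from (G3).

For the second, note that $\sigma_j(H_NH_N^\top)=\sigma_j(H_N)^2$. Given $F\in C_c(\RR)$, apply (G1) to $\{H_NH_N^\top\}_N$ with the test function $t\mapsto F(\sqrt{|t|})$.
\end{proof}

\section{Further results}\label{sec:further}

The second derivative of the mesh map appeared only in~\eqref{eq:second}. A mollification removes it.

\begin{proposition}\label{prop:C1}
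Theorem~\ref{thm:main} remains true if $C^2((0,1))$ is replaced by $C^1((0,1))$ in~\eqref{eq:g}.
\end{proposition}

\begin{proof}
In the proof of Lemma~\ref{lem:wave}, take instead
\[
u_N=u\,e^{-\ii N\xi\gamma_N},\qquad \gamma_N(x)=\frac N2\int_{-1/N}^{1/N}\gamma(x+s)\dd s.
\]
For large $N$, the function $\gamma_N$ is $C^2$ near the support of $u$. Since $\gamma'$ is locally uniformly continuous and $\int_{-1/N}^{1/N}s\dd s=0$, we have, uniformly on this support,
\[
\gamma_N=\gamma+o(1/N),\qquad \gamma_N'=\gamma'+o(1),\qquad
\gamma_N''(x)=\frac N2\Bigl(\gamma'\bigl(x+\tfrac1N\bigr)-\gamma'\bigl(x-\tfrac1N\bigr)\Bigr)=o(N).
\]
The first relation gives $Wu_N=(Wu)e_\xi+o(1)$. The other two, inserted in~\eqref{eq:second} with $\gamma_N$ in place of $\gamma$, give $N^{-2}Ju_N=\xi^2(1-x^2)(\gamma')^2u_N+o(1)$ uniformly. So~\eqref{eq:quasi} still holds. The rest of Sections~\ref{sec:waves} and~\ref{sec:gram} uses only that $g'$ is continuous and positive on $(0,1)$.
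\end{proof}

\begin{remark}
The argument also explains the observation of~\cite[Corollary~2.2]{GNS} that, up to a null set, the symbol vanishes exactly where $|\theta|\ge q(y)$, whatever $\alpha$ and $\beta$ are. The function $q$ comes from the leading coefficient $1-x^2$ of $J$, which does not involve the Jacobi parameters.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The theorem of Guessab, Nudo and Serra-Capizzano follows from the Jacobi differential equation and Parseval's identity, for all $\alpha,\beta>-1$ and under weaker smoothness of the mesh map. Lemma~\ref{lem:wave} takes the place of the pointwise asymptotics. The expansion~\eqref{eq:alias} produces the sum in the symbol directly, and Lemma~\ref{lem:criterion} makes off-diagonal estimates unnecessary.

Like the original proof, this one describes the distribution of the singular values and does not estimate the smallest of them. The growth rates of the condition number suggested by the experiments in~\cite{GNS} are therefore not addressed here.

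\end{document}
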